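\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\fac}{\mathrm{fac}}
\newcommand{\alg}{\textsc{DefensiveIPS}}
\newcommand{\algc}{\textsc{DefensiveIPS-convex}}

\title{Missing Not at Random in Matrix Completion:\\ Estimated Propensities That Debias All Lipschitz Losses\\ at the Known-Propensity Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When matrix entries are missing not at random, a matrix completion loss can be debiased by dividing each revealed term by an estimate of its propensity score. Ma and Chen (2019) analyzed this for an arbitrary bounded $m\times n$ data matrix, assuming that the logits of the propensities have low nuclear norm. For one fixed predictor, they bounded the error of the debiased loss by order $p^{-2}d^{-1/4}$, where $d=\min\{m,n\}$ and $p$ is a lower bound on the propensities. In the same model, we construct propensity estimates for which the error is of order $(pd)^{-1/2}$, with no logarithmic factor. The bound holds simultaneously for all bounded Lipschitz losses and all bounded predictors in a nuclear norm ball with an arbitrary prescribed center, so it covers predictors fitted to the data. This uniform rate cannot be improved even if the propensities are known. The guarantee also allows the revelation of an entry to depend on earlier entries. The general estimator is computationally expensive, but a polynomial-time variant attains the rate, up to a factor $\log(1/p)$, for squared error over factorization norm balls. Both estimators use the revealed values as well as the missingness mask. We prove that this is necessary: an estimator that uses only the mask and is as accurate as 1-bit matrix completion cannot beat $d^{-1/4}$.
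\end{abstract}

\section{Introduction}

Suppose that a streaming service wants to know how well a model predicts the ratings of all users for all films. It sees only the ratings that users chose to give, and these are not a uniform sample. The usual remedy is inverse propensity scoring (IPS), which divides the loss on each revealed entry by the probability that the entry was revealed \citep{schnabel}. The matrix $P$ of these probabilities has to be estimated, and there is only one binary observation for each of its entries. How much accuracy is lost by not knowing $P$?

\citet{machen} studied this question without assuming any structure in the ratings. They assumed that the matrix of logits of $P$ has low nuclear norm, and they estimated $P$ by running the algorithm \textsc{1bitMC} of \citet{davenport} on the missingness mask. Write $d$ for the smaller dimension of the matrix and $p$ for a lower bound on the propensities. Their main theorem says that the estimate has mean squared error $O(d^{-1/2})$, and that the IPS loss of a fixed predictor is within $O(p^{-2}d^{-1/4})$ of its loss on the complete matrix. The theorem does not apply to a predictor chosen after seeing the data.

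The faster rates that we know of rely on further structure. \citet{mao} analyze IPS matrix completion under low rank models for both the signal and the missingness. \citet{bhattacharya}, \citet{jedra}, and \citet{chen26} tie the missingness to a structured signal. The doubly robust estimator of \citet{abadie} has error controlled by the product of the errors in the propensity and outcome matrices, so it gains over IPS when the outcomes can be learned. Closest to our rate is the work of \citet{wang}. Their balancing weights need no model for $P$, and they debias squared error to within $O(\beta^2\sqrt{\log(m+n)/(pd)})$ uniformly over residual matrices with factorization norm at most $\beta$. For an arbitrary bounded data matrix, however, $\beta$ can be of order $\sqrt d$, and this bound is vacuous. We are not aware of a published improvement on $d^{-1/4}$ under the assumptions of \citet{machen} alone.

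In this paper, we show that no structure in the data is needed to reach the rate $(pd)^{-1/2}$. We read the entries one at a time and forecast each before reading it. A forecast gives both the probability that the entry is revealed and a distribution for its value. The forecasts are chosen to pass a family of statistical tests. An elementary inequality (Lemma~\ref{lem:point}) then bounds the IPS error by the payoff of one test plus an IPS error computed with the \emph{true} propensities. The forecasts of the values do not have to be accurate for this to work.

The tools have a long history. Choosing forecasts by a fixed point argument so that they pass tests is defensive forecasting \citep{vovk,fosterhart}; see also outcome indistinguishability \citep{dwork} and the reduction from multicalibration to online learning of \citet{farina}. Our potential function adapts the random playouts of \citet{cbs} and \citet{rss}, who applied them to online matrix prediction. The idea that testing an outcome model against a class of propensity weights can replace knowledge of the right weights is due to \citet{kim}, and the algebra of our tests is related to augmented inverse probability weighting \citep{robins}. What we add are tests that make the plain IPS loss accurate at the known-propensity rate, together with lower bounds.

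The paper makes the following contributions.
\begin{itemize}
\item We give one estimate of $P$ whose IPS error is $O((pd)^{-1/2})$ for all bounded Lipschitz losses and all low nuclear norm predictors at once (Theorem~\ref{thm:main}). It needs no nuclear norm parameter. The result extends to other link functions, to propensities equal to 1, and to sequentially dependent missingness (Theorem~\ref{thm:general}).
\item We give a polynomial-time variant that covers any one prescribed predictor and, for squared error, factorization norm balls around it (Theorem~\ref{thm:poly}).
\item We prove a minimax lower bound that matches Theorem~\ref{thm:main} up to a constant when $p$ is fixed or the class of predictors is large enough, and up to a factor $\log(1/p)$ otherwise (Theorem~\ref{thm:lower}). We also show that the exponent $1/4$ is tight for \textsc{1bitMC} and for all equally accurate estimators that see only the mask (Theorem~\ref{thm:mask}).
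\end{itemize}

\section{Model and Algorithms}
\label{sec:model}

\textbf{Model.}
We use the model of \citet{machen}. There is an unknown complete data matrix $X^*\in\R^{m\times n}$ (signal plus noise), which we treat as fixed, and an unknown propensity score matrix $P\in[0,1]^{m\times n}$. Let $N=mn$ and $d=\min\{m,n\}$, and index the matrix entries by $t=1,\dots,N$ in any fixed order. The mask entries $M_t\sim\text{Bernoulli}(P_t)$ are independent. We observe $X_t=X_t^*$ if $M_t=1$, and $X_t=\star$ otherwise. We write $\|\cdot\|_*$ for the nuclear norm, $\|\cdot\|_{\max}$ for the largest absolute entry, $\sigma(x)=1/(1+e^{-x})$, and
\[
\mathcal F_{\tau,\gamma}:=\{\Gamma\in\R^{m\times n}:\|\Gamma\|_*\le\tau\sqrt N,\ \|\Gamma\|_{\max}\le\gamma\}.
\]
Unless stated otherwise, $C$ and $c$ are positive universal constants that may change between occurrences.

\medskip\noindent
\textbf{Debiasing general losses with inverse propensity scoring.}
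Suppose that data and predictions lie in $[-\psi,\psi]$. Let $\mathcal L$ be the set of functions $\ell:[-\psi,\psi]^2\to[0,1]$ that are $(1/\psi)$-Lipschitz in each argument. For a predictor $\hS\in\R^{m\times n}$ and an estimate $\hP$ of $P$, define
\[
L^\ell_{\text{full}}(\hS):=\frac1N\sum_{t=1}^N\ell(\hS_t,X^*_t),\qquad
L^\ell_{\text{IPS}}(\hS|\hP):=\frac1N\sum_{t:M_t=1}\frac{\ell(\hS_t,X_t)}{\hP_t}.
\]
For squared error we write $L_{\text{full MSE}}$ and $L_{\text{IPS-MSE}}$, and similarly for absolute error (MAE). Note that $(a-x)^2/(4\psi^2)$ and $|a-x|/(2\psi)$ belong to $\mathcal L$.

\medskip\noindent
\textbf{Forecasts and tests.}
The user specifies $\psi$, a failure probability $\delta\in(0,1)$, a propensity lower bound $p$, and a reference predictor $S^0\in[-\psi,\psi]^{m\times n}$ that does not depend on the mask. The matrix $S^0$ needs no structure, and one may take $S^0=0$.

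Let $\mathcal X=[-\psi,\psi]$ and $I=[p,1]$. A \emph{forecast} is a pair $q=(\pi,\mu)$, where $\pi\in I$ and $\mu$ is a probability measure on $\mathcal X$. We identify it with the law on $\mathcal X\cup\{\star\}$ that gives $\star$ with probability $1-\pi$ and otherwise draws from $\mu$. These laws form a convex set $Q$ that is compact in the weak topology.

A \emph{test} consists of a compact metric space $\Theta$, continuous functions $g_t:\Theta\times Q\times\mathcal X\to\R$, finitely many continuous maps $c^l:\Theta\to\R^{m\times n}$, and numbers $\nu\in\{p,1\}$, $G>0$, $\kappa\ge0$, such that
\begin{equation}
\label{eq:test}
\begin{gathered}
|g_t(\vartheta,q,x)|\le G\min\{1,\pi/\nu\},\qquad \sum_l\max_{\vartheta}\|c^l(\vartheta)\|_*\le\kappa\sqrt N,\\
|g_t(\vartheta,q,x)-g_t(\vartheta',q,x)|\le\min\{1,\pi/\nu\}\max_l|c^l_t(\vartheta)-c^l_t(\vartheta')|.
\end{gathered}
\end{equation}
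Its \emph{payoff} on the outcome $y\in\mathcal X\cup\{\star\}$ is
\[
k_t(\vartheta,q,y):=\frac{\ind\{y\ne\star\}}{\pi}\,g_t(\vartheta,q,y)-\int g_t(\vartheta,q,x)\,d\mu(x).
\]
The payoff has mean zero when $y\sim q$, and $|k_t|\le b:=2G/\nu$.

We use two kinds of tests, each carrying a weight $\omega$. Let $\mathcal R=\{1,2,4,\dots,2^{\lceil\log_2\sqrt N\rceil}\}$ and $\varepsilon=\min\{1,(p^2N)^{-1/4}\}$. Let $\mathcal L_\varepsilon\subset\mathcal L$ be an $\varepsilon$-net in the supremum norm that contains the constant 1. By the entropy bound for bounded Lipschitz functions of two variables \citep{kt}, we can take $\log|\mathcal L_\varepsilon|\le C/\varepsilon^2$.
\begin{itemize}
\item \emph{Loss tests}, one for each $R\in\mathcal R$, $\ell\in\mathcal L_\varepsilon$, and $s\in\{\pm1\}$. Here $\Theta$ is the set of pairs $(\Gamma,V)$ with $\|\Gamma\|_*\le R\sqrt N$, $\|V-S^0\|_*\le R\psi\sqrt N$, and $\|V\|_{\max}\le\psi$. With $h(x)=s\,\ell(V_t,x)$ and $\bar h=\int h\,d\mu$, set
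\begin{equation}
\label{eq:losstest}
g_t=\bar h+v+v\,(h(x)-\bar h),\qquad\text{where } v=\max\{1-\pi/\sigma(\Gamma_t),\,-1\}.
\end{equation}
Take $\nu=p$, $G=3$, $c^1=8\Gamma$, $c^2=6(V-S^0)/\psi$, $\kappa=14R$, and $\omega=1/(8R|\mathcal L_\varepsilon|)$.
\item \emph{Accuracy tests}, one for each $R\in\mathcal R$. Here $\Theta=\{\Gamma:\|\Gamma\|_*\le R\sqrt N\}$ and $g_t=\pi(\sigma(\Gamma_t)-\pi)$. Take $\nu=G=1$, $c^1=\Gamma$, $\kappa=R$, and $\omega=1/(4R)$.
\end{itemize}
The weights sum to at most 1. We verify \eqref{eq:test} in Appendix~\ref{sec:pf-main}.

\medskip\noindent
\textbf{Estimating the propensity score matrix.}
The \emph{potential} of a test after forecasts $q_1,\dots,q_t$ is its best total payoff when the remaining rounds are replaced by random noise:
\begin{equation}
\label{eq:potential}
\Phi_t:=\E_{\beta,\zeta}\max_{\vartheta\in\Theta}\Big[\sum_{t'\le t}k_{t'}(\vartheta,q_{t'},X_{t'})+\frac2\nu\sum_{t'>t}\beta_{t'}\sum_l\zeta^l_{t'}c^l_{t'}(\vartheta)\Big].
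\end{equation}
Here the $\beta_{t'}$ are Bernoulli$(\nu)$, the $\zeta^l_{t'}$ are uniform signs, and all of them are independent. Indexing the tests by $j$, let $\Lambda_j=\log\frac{12}{\omega_j\delta}$, $\lambda_j=b_j^{-1}\sqrt{2\Lambda_j/N}$, and
\[
Z_t:=\sum_j\omega_j\exp\big(\lambda_j(\Phi^j_t-\Phi^j_0)-t\lambda_j^2b_j^2/2\big).
\]
Given the first $t-1$ rounds, write $\Phi_t(q,y)$ and $Z_t(q,y)$ for the values that result from $q_t=q$ and $X_t=y$. The algorithm \alg{} performs two steps for each $t=1,\dots,N$:
\begin{enumerate}
\item Choose $q_t=(\pi_t,\mu_t)$ with $U_t(q_t)\le e^{1/N}\min_{q\in Q}U_t(q)$, where
\[
U_t(q):=\max_{\pi'\in I,\ x\in\mathcal X}\big[\pi'Z_t(q,x)+(1-\pi')Z_t(q,\star)\big].
\]
\item Set $\hP_t:=\pi_t$, and then read $X_t$.
\end{enumerate}
The function $U_t$ is continuous and positive, so $q_t$ can be chosen measurably from a fixed countable dense subset of $Q$.

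\section{Theoretical Guarantees}
\label{sec:theory}

Write $P_t=\sigma(A_t)$ for a parameter matrix $A\in\R^{m\times n}$. Our assumptions are those of \citet{machen}, with constants $\theta,\alpha,\phi\in(0,\infty)$:
\begin{itemize}
\item[\textbf{A1.}] $\|A\|_*\le\theta\sqrt{mn}$.
\item[\textbf{A2.}] $\|A\|_{\max}\le\alpha$.
\item[\textbf{A3.}] $\|X^*\|_{\max}\le\phi$.
\end{itemize}
For the upper bounds we also ask that the matrix not be too small:
\begin{equation}
\label{eq:size}
p(m+n)\ge\log(m+n).
\end{equation}
Our error bounds are stated in terms of
\[
\eta_\nu:=\frac1{\sqrt\nu}\Big(\frac1{\sqrt m}+\frac1{\sqrt n}\Big)+\frac1\nu\sqrt{\frac{\log(2/\delta)}{mn}},\qquad\nu\in\{p,1\}.
\]
If \eqref{eq:size} holds and $\delta\ge1/(m+n)$, then the second term is at most $\sqrt2$ times the first, so $\eta_\nu\le5/\sqrt{\nu d}$.

We now state the main theorem, which is proved in Appendix~\ref{sec:pf-main}.

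\begin{thm}
\label{thm:main}
Assume A1--A3 and \eqref{eq:size}, and let $\hP$ be the output of \alg{} with $p\le\sigma(-\alpha)$ and $\psi\ge\phi$. With probability at least $1-\delta$,
\begin{equation}
\label{eq:main1}
\frac1{mn}\|\hP-P\|_F^2\le C(1+\theta)\,\eta_1,
\end{equation}
and, simultaneously for all $\ell\in\mathcal L$ and all $\hS$ with $\|\hS\|_{\max}\le\psi$,
\begin{equation}
\label{eq:main2}
\big|L^\ell_{\mathrm{IPS}}(\hS|\hP)-L^\ell_{\mathrm{full}}(\hS)\big|\le C\Big(1+\theta+\frac{\|\hS-S^0\|_*}{\psi\sqrt{mn}}\Big)\eta_p.
\end{equation}
\end{thm}

To compare with Theorem 1 of \citet{machen}, take $\theta\ge1$, $p=\sigma(-\alpha)$, and $\delta=1/(m+n)$, and let $S^0$ be the predictor to be evaluated. Bound \eqref{eq:main1} has the same order $\theta/\sqrt d$ as theirs. For the IPS-MSE loss, \eqref{eq:main2} replaces
\[
\frac{\psi^2\sqrt\theta}{p^2\,d^{1/4}}\qquad\text{by}\qquad\frac{\psi^2\,\theta}{\sqrt{p\,d}}.
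\]
In particular, at fixed $\theta$ and subject to \eqref{eq:size}, the error vanishes once $pd\to\infty$, where the earlier bound needs $p^8d\to\infty$. Our estimator is told $S^0$, whereas \textsc{1bitMC} is not; we explain after Theorem~\ref{thm:mask} why this is unavoidable for unstructured predictors. Predictors with low nuclear norm need not be announced. For example, take $S^0=0$ and any $\ell\in\mathcal L$. On the event in Theorem~\ref{thm:main}, every minimizer $\hS$ of $L^\ell_{\text{IPS}}(\cdot|\hP)$ over $\mathcal F_{\rho\psi,\psi}$ satisfies
\[
L^\ell_{\text{full}}(\hS)\le\min_{V\in\mathcal F_{\rho\psi,\psi}}L^\ell_{\text{full}}(V)+C(1+\theta+\rho)\,\eta_p .
\]

\alg{} uses exponentially many tests, and its potentials involve nonconvex maximization. In Appendix~\ref{sec:poly} we define a variant, \algc{}, with $O(\log N)$ tests whose potentials involve only convex programs. Its guarantee uses the factorization norm (also called the max norm) $\|B\|_{\fac}$. This is the minimum, over factorizations $B=F_1F_2^\top$, of the product of the largest Euclidean row norms of $F_1$ and $F_2$. It satisfies $\|B\|_\fac\le\sqrt{\operatorname{rank}(B)}\,\|B\|_{\max}$ \citep{linial}.

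\begin{thm}
\label{thm:poly}
Assume A1--A3 and \eqref{eq:size}, with $p=\sigma(-\gamma)$ for some $\gamma\ge\alpha$ and with $\psi\ge\phi$. The randomized algorithm \algc{} runs in time polynomial in $m$, $n$, and $\log(1/\delta)$. With probability at least $1-\delta$, its output satisfies $\frac1{mn}\|\hP-P\|_F^2\le C(1+\theta+\gamma)\eta_1$ and, simultaneously for all $\hS\in\R^{m\times n}$,
\begin{align*}
\big|L_{\textup{IPS-MSE}}(\hS|\hP)-L_{\textup{full MSE}}(\hS)\big|&\le C\big(\psi+\|\hS-S^0\|_\fac\big)^2(1+\theta+\gamma)\,\eta_p,\\
\big|L_{\textup{IPS-MAE}}(S^0|\hP)-L_{\textup{full MAE}}(S^0)\big|&\le C\psi(1+\theta+\gamma)\,\eta_p .
\end{align*}
\end{thm}

The next two theorems, proved in Appendix~\ref{sec:lower}, describe what cannot be improved. The first applies to every way of estimating the loss, whether or not it uses weights.

\begin{thm}
\label{thm:lower}
Let $\theta\ge\alpha\ge1$, $p=\sigma(-\alpha)$, $\psi=\phi$, $\rho\ge0$, and $d\ge C$. For every estimator $\widehat L(\cdot)$ computed from $X$, there is an instance satisfying A1--A3 on which, with probability at least $1/3$,
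\[
\sup_{\hS\in\mathcal F_{\rho\psi,\psi}}\big|\widehat L(\hS)-L_{\textup{full MSE}}(\hS)\big|\ge c\,\psi^2\min\Big\{1,\frac{\theta/\alpha+\rho}{\sqrt{pd}}\Big\}.
\]
If $\rho\ge\theta/\alpha$, this holds even for estimators that are given $P$.
\end{thm}

After clipping the IPS-MSE loss to $[0,4\psi^2]$, Theorem~\ref{thm:main} gives the upper bound $C\psi^2\min\{1,(\theta+\rho)/\sqrt{pd}\}$ under \eqref{eq:size}. This is therefore the minimax rate up to universal constants when $\rho\ge\theta$, and in that case knowing $P$ gains only a constant factor. For $\rho<\theta$ the two bounds differ by a factor of order at most $\alpha\le\log(1/p)$.

\begin{thm}
\label{thm:mask}
Fix $\theta,\alpha,K>0$ and $p_0\in(0,1/2]$. There are $c_1,d_0>0$, depending only on these numbers, such that the following holds for $d\ge d_0$. Let $\hP\in[p_0,1]^{m\times n}$ be a function of $M$ alone. Suppose that for every $A$ satisfying A1 and A2, we have $\frac1{mn}\|\hP-P\|_F^2\le K/\sqrt d$ with probability at least $0.9$. Then there is an instance satisfying A1--A3 on which, with probability at least $1/3$,
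\[
\big|L_{\textup{IPS-MSE}}(0|\hP)-L_{\textup{full MSE}}(0)\big|\ge c_1\phi^2d^{-1/4}.
\]
\end{thm}

By the first inequality of \citet[Theorem 1]{machen}, \textsc{1bitMC} with fixed parameters $\tau\ge\theta$ and $\gamma\ge\alpha$ meets this hypothesis for large $d$, with $K=8e\tau$ and $p_0=\sigma(-\gamma)$. So a sharper analysis of \textsc{1bitMC} could not have improved the exponent. The proof also works with the roles of the predictor and $X^*$ exchanged. Then $X^*=0$, so $X$ carries no more information than $M$. Hence an estimator with this accuracy must be told about an unstructured predictor in order to debias its loss faster than $d^{-1/4}$.

\section{Conclusions}

Under a low nuclear norm assumption on the missingness alone, estimated propensities can debias matrix completion losses uniformly at the rate that is optimal for known propensities. Reaching this rate requires more than estimating $P$ well from the mask. Because our analysis is sequential, it also covers dependence between entries along a known order, which addresses part of an open problem raised by \citet{machen}.

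Several questions remain. We do not know whether the full guarantee of Theorem~\ref{thm:main} can be achieved in polynomial time. The running time in Theorem~\ref{thm:poly} is a polynomial of high degree, and we have not tested either algorithm on data. Lastly, when $p\to0$ and $\rho$ is much smaller than $\theta$, a factor of up to $\log(1/p)$ separates our upper and lower bounds.

\appendix
\newpage
\begin{center}\textbf{\Large Supplemental Material}\end{center}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:pf-main}

The proof uses neither independence nor the exact form of the link function. We work under the following weaker assumption.
\begin{itemize}
\item[\textbf{B.}] There is a filtration $(\mathcal G_t)$ such that $M_t$ is $\mathcal G_t$-measurable, $A_t$ and $X_t^*$ are $\mathcal G_{t-1}$-measurable, $|X^*_t|\le\psi$, and
\[
P_t:=\mathbb P(M_t=1\mid\mathcal G_{t-1})=f(A_t)\ge p.
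\]
Here $f:\R\to(0,1]$ is a known function such that $\log f$ is 1-Lipschitz.
\end{itemize}

\begin{thm}
\label{thm:general}
Assume B and \eqref{eq:size}, and run \alg{} with $f$ in place of $\sigma$. Then the conclusion of Theorem~\ref{thm:main} holds with the possibly random value $\theta=\|A\|_*/\sqrt{mn}$.
\end{thm}

Theorem~\ref{thm:main} follows because $(\log\sigma)'=1-\sigma\in(0,1)$. Any other Lipschitz constant of $\log f$ can be absorbed by rescaling $A$. Assumption B allows propensities equal or arbitrarily close to 1. It covers the modified link in Appendix C of \citet{machen}, with no counterpart of their approximation term for propensities near 1.

\subsection*{Proof of Theorem~\ref{thm:general}}

We use two lemmas. The first splits the IPS error at one entry into a test payoff and a term weighted by the true propensity.

\begin{lem}
\label{lem:point}
Let $\pi,P\in(0,1]$, $u=P/\pi$, and $M\in\{0,1\}$. Suppose that real numbers $h,\bar h,v,w$ satisfy $|h-\bar h|\le1$ and
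\begin{equation}
\label{eq:vw}
|uv-u+1|\le(u-1)w.
\end{equation}
Then
\[
\Big(\frac M\pi-1\Big)h\le\Big[\frac M\pi\big(\bar h+w+v(h-\bar h)\big)-(\bar h+w)\Big]+\Big(\frac MP-1\Big)(h-\bar h-w).
\]
Condition \eqref{eq:vw} holds for $v=w=\max\{1-1/u,-1\}$.
\end{lem}

\begin{proof}
The right side minus the left side equals $\frac MP\big[(u-1)w+(uv-u+1)(h-\bar h)\big]$, which is nonnegative by \eqref{eq:vw}. For the last claim, \eqref{eq:vw} reads $0\le(u-1)^2/u$ if $u\ge1/2$, and $1-2u\le1-u$ if $u<1/2$.
\end{proof}

The second lemma bounds total payoffs. Define an \emph{oracle test} in the same way as a test, with nonrandom $\Theta,c^l,\nu,G,\kappa$, except that $g_t(\vartheta)$ is a $\mathcal G_{t-1}$-measurable random function that satisfies \eqref{eq:test} with $P_t$ in place of $\pi$. Its payoff is $k_t(\vartheta)=(M_t/P_t-1)g_t(\vartheta)$. Oracle tests appear only in the analysis. For an ordinary test we abbreviate $k_t(\vartheta)=k_t(\vartheta,q_t,X_t)$.

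\begin{lem}
\label{lem:tests}
Assume \eqref{eq:size}. Let $\mathcal X$ be any compact metric space and $I\subseteq[p,1]$ any closed interval. Suppose that $X_t^*\in\mathcal X$ is $\mathcal G_{t-1}$-measurable and that $P_t=\mathbb P(M_t=1\mid\mathcal G_{t-1})\in I$. Consider a finite family, with weights summing to at most 1, of either
\begin{enumerate}
\item[(a)] tests, with the forecasts $q_t$ chosen for this family as in step 1 of \alg{}, or
\item[(b)] oracle tests.
\end{enumerate}
With probability at least $1-\delta/4$, every member $j$ of the family satisfies
\begin{equation}
\label{eq:payoffbound}
\frac1N\max_{\vartheta\in\Theta_j}\sum_{t=1}^Nk^j_t(\vartheta)\le\frac{C\kappa_j}{\sqrt{\nu_j}}\Big(\frac1{\sqrt m}+\frac1{\sqrt n}\Big)+\frac{CG_j}{\nu_j}\sqrt{\frac{\Lambda_j}N}.
\end{equation}
\end{lem}

We first derive the theorem and then prove Lemma~\ref{lem:tests}.

\medskip\noindent\textbf{The tests satisfy \eqref{eq:test}.}
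In a loss test, $|v|\le1$, $|\bar h|\le1$, and $|h-\bar h|\le1$, so $|g_t|\le3$. The map $z\mapsto\max\{1-\pi e^{-z},-1\}$ is 2-Lipschitz, so $v$ is 2-Lipschitz in $\Gamma_t$. The coefficient of $v$ in \eqref{eq:losstest} lies in $[0,2]$, so $g_t$ is 4-Lipschitz in $\Gamma_t$. Writing $g_t=(1-v)\bar h+vh+v$ shows that it is $(3/\psi)$-Lipschitz in $V_t$. Since $4x+3y\le\max\{8x,6y\}$ and $\pi\ge p=\nu$, condition \eqref{eq:test} holds. It holds for the accuracy tests because $f\le1$ and $\log f$ is 1-Lipschitz, which makes $f$ 1-Lipschitz.

\medskip\noindent\textbf{The good event.}
Let $v_t=\max\{1-\pi_t/P_t,-1\}$, which is $\mathcal G_{t-1}$-measurable. To each loss test $(R,\ell,s)$ we attach an oracle test with the same weight and the same range of $V$:
\[
g_t(V)=s\,\ell(V_t,X_t^*)-s\int\ell(V_t,x)\,d\mu_t(x)-v_t .
\]
It has $\nu=p$, $G=2$, $c^1=2(V-S^0)/\psi$, and $\kappa=2R$. We add one more oracle test of weight $1/2$, with $\Theta$ a single point, $g_t=-P_t(P_t-\pi_t)$, $\nu=G=1$, $c^1=0$, and $\kappa=0$.

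With probability at least $1-\delta/2$, bound \eqref{eq:payoffbound} holds for all the tests and all the oracle tests. We work on this event. For the loss tests and their oracle versions, $\Lambda_j\le C(\log(2/\delta)+\log R+\varepsilon^{-2})$. Since $N^{-1/4}\le d^{-1/2}$,
\[
\frac1{p\,\varepsilon\sqrt N}=\max\Big\{\frac1{p\sqrt N},\frac1{\sqrt p\,N^{1/4}}\Big\}\le C\eta_p
\qquad\text{and}\qquad\varepsilon\le\eta_p .
\]
So for these tests the right side of \eqref{eq:payoffbound} is at most $CR\eta_p$. It is at most $CR\eta_1$ for the accuracy tests and at most $C\eta_1$ for the last oracle test.

\medskip\noindent\textbf{Proof of \eqref{eq:main1}.}
If $\theta>\sqrt N$, the bound is trivial because its left side is at most 1. Otherwise pick $R\in\mathcal R$ with $\max\{1,\theta\}\le R\le2\max\{1,\theta\}$. We have
\[
(P_t-\pi_t)^2=(M_t-\pi_t)(P_t-\pi_t)-(M_t-P_t)(P_t-\pi_t).
\]
This is the payoff of accuracy test $R$ at $\Gamma=A$ plus the payoff of the last oracle test. Averaging over $t$ gives \eqref{eq:main1}.

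\medskip\noindent\textbf{Proof of \eqref{eq:main2}.}
Given $\hS$, let $R_0=\max\{1,\theta,\|\hS-S^0\|_*/(\psi\sqrt N)\}$. If $R_0>\sqrt N$, the bound is trivial because its left side is at most $1/p$. Otherwise pick $R\in\mathcal R$ with $R_0\le R\le2R_0$. For $\ell\in\mathcal L_\varepsilon$ and $s\in\{\pm1\}$, apply Lemma~\ref{lem:point} at entry $t$ with
\[
h=s\,\ell(\hS_t,X_t^*),\qquad\bar h=s\int\ell(\hS_t,x)\,d\mu_t(x),\qquad v=w=v_t .
\]
The bracketed term is the payoff of loss test $(R,\ell,s)$ at $(\Gamma,V)=(A,\hS)$. The other term is the payoff of its oracle version at $V=\hS$. Averaging over $t$ gives
\[
s\big(L^\ell_{\text{IPS}}(\hS|\hP)-L^\ell_{\text{full}}(\hS)\big)\le CR\eta_p ,
\]
which is \eqref{eq:main2} for $\ell\in\mathcal L_\varepsilon$. The case $\ell\equiv1$ shows that $\frac1N\sum_tM_t/\pi_t\le1+CR\eta_p$. Therefore, replacing a general $\ell\in\mathcal L$ by its nearest point in $\mathcal L_\varepsilon$ changes the error by at most $\varepsilon(2+CR\eta_p)\le2\eta_p+CR\eta_p$. This proves the theorem. \qed

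\begin{proof}[Proof of Lemma~\ref{lem:tests}]
Define $\Phi_t$ and $Z_t$ as in Section~\ref{sec:model} in both cases.

\emph{Step 1: a potential does not increase on average under the forecast.} Fix a test, the first $t-1$ rounds, and $q=(\pi,\mu)\in Q$. We claim that
\begin{equation}
\label{eq:onestep}
\E_{y\sim q}\,\Phi_t(q,y)\le\Phi_{t-1}.
\end{equation}
Condition on the variables $\beta_{t'},\zeta^l_{t'}$ with $t'>t$, and let $F(\vartheta)$ be the sum of all terms in \eqref{eq:potential} with $t'\ne t$. Set
\[
Y(\vartheta,y)=\frac{\ind\{y\ne\star\}}\pi g_t(\vartheta,q,y),\qquad
J(z)=\E_{\zeta_t}\max_\vartheta\Big[F(\vartheta)+2z\sum_l\zeta_t^lc^l_t(\vartheta)\Big].
\]
The function $J$ is convex and even, so it is minimized at 0. Let $y,y'\sim q$ and a uniform sign $\xi$ be independent. By Jensen's inequality and the symmetry between $y$ and $y'$,
\begin{align*}
\E\max_\vartheta[F(\vartheta)+k_t(\vartheta,q,y)]
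&\le\E\max_\vartheta\big[F(\vartheta)+\xi\big(Y(\vartheta,y)-Y(\vartheta,y')\big)\big]\\
&\le\E\max_\vartheta[F(\vartheta)+2\xi Y(\vartheta,y)].
\end{align*}
The second inequality writes the bracket as the average of $F+2\xi Y(\cdot,y)$ and $F-2\xi Y(\cdot,y')$.

Given $y=\star$, the last expectation is $J(0)$. Given $y\ne\star$, we use the contraction argument of \citet{maurer}. Put $z=1/\max\{\pi,\nu\}$. By \eqref{eq:test} and the inequality $\max_l|x_l|\le\E|\sum_l\zeta_t^lx_l|$,
\begin{align*}
\E_\xi\max_\vartheta[F(\vartheta)+2\xi Y(\vartheta,y)]
&=\tfrac12\max_{\vartheta,\vartheta'}\big[F(\vartheta)+F(\vartheta')+2Y(\vartheta,y)-2Y(\vartheta',y)\big]\\
&\le\tfrac12\E_{\zeta_t}\max_{\vartheta,\vartheta'}\Big[F(\vartheta)+F(\vartheta')+2z\Big|\sum_l\zeta_t^l\big(c_t^l(\vartheta)-c^l_t(\vartheta')\big)\Big|\Big]=J(z).
\end{align*}
For the last equality, the absolute value can be dropped by exchanging $\vartheta$ and $\vartheta'$, and the maximum then splits into two. Since $z\le1/\nu$ and $\pi z\le1$, convexity gives
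\[
(1-\pi)J(0)+\pi J(z)\le J(0)+\pi z\nu\big(J(1/\nu)-J(0)\big)\le(1-\nu)J(0)+\nu J(1/\nu).
\]
The average of the right side over the conditioned variables is $\Phi_{t-1}$. This proves \eqref{eq:onestep}.

\emph{Step 2: $\E Z_N\le e$.} As $y$ varies, $\Phi_t(q,y)$ stays in an interval of length $2b$. Hoeffding's lemma and \eqref{eq:onestep} give $\E_{y\sim q}e^{\lambda\Phi_t(q,y)}\le e^{\lambda\Phi_{t-1}+\lambda^2b^2/2}$ for $\lambda>0$. Summing over the tests,
\begin{equation}
\label{eq:diag}
\E_{y\sim q}Z_t(q,y)\le Z_{t-1}\qquad\text{for all }q\in Q .
\end{equation}

In case (b), condition on $\mathcal G_{t-1}$. The function $g_t$ is then fixed. Its payoff is that of a test under the forecast with $\pi=P_t$ and $\mu$ the point mass at $X_t^*$, and this forecast is the conditional law of $X_t$. The argument above, applied to this single forecast, gives $\E[Z_t\mid\mathcal G_{t-1}]\le Z_{t-1}$.

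In case (a), we use the minimax inequality of \citet{fan}: if $Q$ is a nonempty compact convex subset of a Hausdorff topological vector space, and $\Psi:Q\times Q\to\R$ is lower semicontinuous in its first argument and quasiconcave in its second, then $\min_q\sup_{q'}\Psi(q,q')\le\sup_q\Psi(q,q)$. Take $\Psi(q,q')=\E_{y\sim q'}Z_t(q,y)$, which is affine in $q'$. It is continuous in $q$ because each $k_t$ is jointly continuous on a compact set. Moreover $\sup_{q'}\Psi(q,q')=U_t(q)$, so \eqref{eq:diag} gives $\min_qU_t(q)\le Z_{t-1}$. Since $P_t\in I$ and $X_t^*\in\mathcal X$,
\[
\E[Z_t\mid\mathcal G_{t-1}]\le U_t(q_t)\le e^{1/N}Z_{t-1}.
\]

In both cases $Z_0\le1$, so $\E Z_N\le e$. By Markov's inequality, $Z_N\le12/\delta$ with probability at least $1-\delta/4$. On this event, every $j$ satisfies $\lambda_j(\Phi_N^j-\Phi_0^j)\le\Lambda_j+N\lambda_j^2b_j^2/2$, that is,
\begin{equation}
\label{eq:final}
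\max_\vartheta\sum_tk_t^j(\vartheta)=\Phi^j_N\le\Phi^j_0+b_j\sqrt{2N\Lambda_j}.
\end{equation}

\emph{Step 3: the initial potential.} Let $\Xi$ be the $m\times n$ matrix with i.i.d.\ entries $\beta_t\zeta^1_t$. Duality between the nuclear and spectral norms gives $\Phi_0\le(2\kappa\sqrt N/\nu)\,\E\|\Xi\|_2$. By \citet[Theorem 1.1]{seginer}, the expected spectral norm of a matrix with i.i.d.\ centered entries is at most $C$ times the sum of its expected largest Euclidean row norm and its expected largest Euclidean column norm. Each squared row norm of $\Xi$ is Binomial$(n,\nu)$. By Jensen's inequality and \eqref{eq:size}, their expected maximum is at most
\[
\log\big(m(1+(e-1)\nu)^n\big)\le\log m+(e-1)\nu n\le3\nu(m+n).
\]
The same bound holds for columns. Hence $\Phi_0\le C\kappa\sqrt{N(m+n)/\nu}$. Substituting this in \eqref{eq:final} and dividing by $N$ gives \eqref{eq:payoffbound}.
\end{proof}

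\section{Modifying \alg{} to Run in Polynomial Time}
\label{sec:poly}

We change the tests so that their payoffs are affine in $\vartheta$ and depend on the forecast through only four numbers. Let $p=\sigma(-\gamma)$ and $I=[p,1-p]$. Put $e_t=(X_t^*-S_t^0)/(2\psi)\in[-1,1]$, and encode entry $t$ by
\[
z_t=\big(z^{(1)}_t,z^{(2)}_t,z^{(3)}_t\big):=\big((1+e_t)/2,\ e_t^2,\ |e_t|\big)\in\mathcal X:=[0,1]^3 .
\]
This vector is available whenever the entry is revealed. For a forecast $(\pi,\mu)$, let $\bar z$ be the mean of $\mu$, and let $a=\sigma^{-1}(\pi)\in[-\gamma,\gamma]$. Set $z^{(0)}=\bar z^{(0)}=1$. The algorithm \algc{} is \alg{} with the following tests, all of which have $G=1+4\gamma$.
\begin{itemize}
\item \emph{Loss tests}, one for each $R\in\mathcal R$ and $i\in\{0,1,2,3\}$. Here $\vartheta=(\Gamma,B,H)\in\mathcal F_{R,\gamma}\times\mathcal F_{1,1}\times\mathcal F_{R,\gamma}$ and
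\[
g_t=B_t\bar z^{(i)}+(\Gamma_t-a)+(1-\pi)(H_t-aB_t)\big(z^{(i)}-\bar z^{(i)}\big).
\]
Take $\nu=p$, $(c^1,c^2,c^3)=(3\Gamma,\,3(1+\gamma)B,\,3H)$, $\kappa=6R+3(1+\gamma)$, and $\omega=1/(16R)$.
\item \emph{Accuracy tests}, one for each $R\in\mathcal R$. Here $\Theta=\mathcal F_{R,\gamma}$ and $g_t=\pi(\Gamma_t-a)$. Take $\nu=1$, $c^1=\Gamma$, $\kappa=R$, and $\omega=1/(4R)$.
\end{itemize}
In a loss test, $g_t$ has Lipschitz constants $1$, $1+\gamma$, and $1$ in $\Gamma_t$, $B_t$, and $H_t$. So both kinds of tests satisfy \eqref{eq:test}. The weights again sum to at most 1.

\subsection*{Proof of Theorem~\ref{thm:poly}}

\textbf{Error bounds.}
Suppose for now that step 1 is carried out correctly in every round. Let $\Delta_t=A_t-\sigma^{-1}(\pi_t)\in[-2\gamma,2\gamma]$. We use five oracle tests, each with weight $1/5$ and $G=1+2\gamma$. Four of them are $g_t(B)=B_t(z_t^{(i)}-\bar z_t^{(i)})-\Delta_t$ on $\Theta=\mathcal F_{1,1}$, with $\nu=p$, $c^1=B$, and $\kappa=1$. The fifth is $g_t=-P_t\Delta_t$, with $\Theta$ a single point, $\nu=1$, and $\kappa=0$. We work on the event, of probability at least $1-\delta/2$, on which both parts of Lemma~\ref{lem:tests} hold.

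If $\theta>\sqrt N$, then the bound on $\|\hP-P\|_F^2$ and the bound \eqref{eq:feature} below are trivial. Otherwise pick $R\in\mathcal R$ with $\max\{1,\theta\}\le R\le2\max\{1,\theta\}$, so that $A\in\mathcal F_{R,\gamma}$. Since $\sigma$ is increasing and $\frac14$-Lipschitz,
\[
4(P_t-\pi_t)^2\le(P_t-\pi_t)\Delta_t=(M_t-\pi_t)\Delta_t-(M_t-P_t)\Delta_t .
\]
The right side is the payoff of accuracy test $R$ at $A$ plus the payoff of the fifth oracle test. Its average over $t$ is at most $C(1+\theta+\gamma)\eta_1$.

Next, let $\|B\|_\fac\le1$, so that $B=F_1F_2^\top$ where all rows of $F_1$ and $F_2$ have norm at most 1. Then $B\in\mathcal F_{1,1}$. Write $A=E_1E_2^\top$ with $\|E_1\|_F\|E_2\|_F=\|A\|_*$. Taking tensor products of the corresponding rows of $E_1,F_1$ and of $E_2,F_2$ factorizes the entrywise product $A\circ B$, and shows that $\|A\circ B\|_*\le\|A\|_*$. Thus $A\circ B\in\mathcal F_{R,\gamma}$. The same construction shows that $\|T\circ T\|_\fac\le\|T\|_\fac^2$ for every matrix $T$.

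Apply Lemma~\ref{lem:point} with $h=B_tz_t^{(i)}$, $\bar h=B_t\bar z_t^{(i)}$, $w=\Delta_t$, and $v=(1-\pi_t)\Delta_t$. To check \eqref{eq:vw}, drop the index $t$ and note that $u=P/\pi=P+(1-P)e^\Delta$. Hence
\[
uv-u+1=(1-P)(\Delta e^\Delta-e^\Delta+1),\qquad(u-1)w=(1-P)(\Delta e^\Delta-\Delta).
\]
The first quantity is nonnegative because $1-\Delta\le e^{-\Delta}$. It is at most the second because $1+\Delta\le e^\Delta$. The two terms in Lemma~\ref{lem:point} are the payoff of loss test $(R,i)$ at $(A,B,A\circ B)$ and the payoff of an oracle test at $B$. Using both $B$ and $-B$ and then rescaling, we get, for all $B\in\R^{m\times n}$ and all $i$,
\begin{equation}
\label{eq:feature}
\Big|\frac1N\sum_t\Big(\frac{M_t}{\hP_t}-1\Big)B_tz_t^{(i)}\Big|\le C\|B\|_\fac(1+\theta+\gamma)\,\eta_p .
\end{equation}
Writing $\hS=S^0+\psi T$, we have
\[
(\hS_t-X_t^*)^2=\psi^2\big[(T_t^2+4T_t)z_t^{(0)}-8T_tz_t^{(1)}+4z_t^{(2)}\big],\qquad|S_t^0-X_t^*|=2\psi z_t^{(3)} .
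\]
The all-ones matrix has factorization norm 1, so applying \eqref{eq:feature} to each term gives both loss bounds.

\medskip\noindent\textbf{Running time.}
By \eqref{eq:size}, $\gamma\le1/p\le2(m+n)$. Below, ``polynomial'' means polynomial in $m$, $n$, and $\log(1/\delta)$. There are $O(\log(2N))$ tests, and every $\lambda_j$ is polynomially bounded.

The payoffs depend on $(q,y)$ only through whether $y=\star$ and through $(\pi,\bar z,z)\in I\times[0,1]^6$. They are Lipschitz in these seven variables with constant $O((1+\gamma)/p^2)$, uniformly in $\vartheta$. The same then holds for each $\Phi^j_t(q,y)$. If all the potentials change by at most $x$, then $\log U_t$ changes by at most $2x\max_j\lambda_j$. Also, the maximum over $\pi'$ in $U_t$ is attained at an endpoint of $I$. We can therefore choose a grid of polynomial size and an inverse polynomial tolerance with two properties. First, some grid value of $(\pi,\bar z)$ minimizes $\log U_t$ to within $1/(2N)$. Second, knowing every $\Phi_0^j$ and every $\Phi^j_t$ on the grid to that tolerance determines $\log U_t$ on the grid to within $1/(4N)$. The grid point with the smallest computed value, with $\mu$ the point mass at $\bar z$, then satisfies step 1.

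For a given draw of $(\beta,\zeta)$, the maximum in \eqref{eq:potential} is that of an affine function over a product of sets $\mathcal F_{\cdot,\cdot}$. These are convex bodies for which separation reduces to a singular value decomposition. The ellipsoid method therefore finds the maximum to inverse polynomial accuracy in polynomial time \citep{gls}. The maximum has absolute value $O(N(1+\gamma)/p)$. By Hoeffding's inequality and a union bound, polynomially many fresh draws estimate all the potentials needed in a round to the required tolerance, except with probability $\delta/(4N)$.

The draws are independent of the data, and we include those for round $t$ in $\mathcal G_{t-1}$. The error bounds above apply to the idealized algorithm that substitutes a valid forecast whenever the computed one violates step 1. The two algorithms agree with probability at least $1-\delta/4$, which completes the proof. \qed

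\section{Proofs of the Lower Bounds}
\label{sec:lower}

By transposing and rescaling, we may assume that $d=m\le n$ and $\phi=1$. Each proof draws an instance at random. If the instance is admissible and the error is large with joint probability at least $1/3$, then some fixed admissible instance has large error with probability at least $1/3$. We repeatedly use $\|B\|_*\le\sqrt{\operatorname{rank}(B)}\,\|B\|_F$.

Two of the constructions use a random \emph{$(r,w)$-sign matrix}, defined for $rw\le m$ as follows. Split the first $rw$ rows into $r$ groups of $w$ rows, and call the intersection of a group with a column a \emph{cell}. Fill each cell with its own independent uniform sign, and set the remaining rows to zero. This matrix has rank at most $r$ and squared Frobenius norm $rwn$.

\subsection*{Proof of Theorem~\ref{thm:lower}}

\textbf{Case 1 ($\rho<\theta/\alpha$).}
We use only the predictor $\hS=0$. Let
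\[
k=\Big\lfloor\tfrac1{20}\min\big\{m,\ (\theta/\alpha)\sqrt{m/p}\big\}\Big\rfloor ,
\]
which is at least 1 for $m\ge400$. Outside the first $k$ rows, set $A=X^*=0$. On the first $k$ rows we consider two priors.

Under the first prior, the $X_t^*$ are i.i.d.\ Bernoulli$(p)$ and $A_t=-\alpha(1-X_t^*)$. Ones are then revealed with probability $1/2$ and zeros with probability $p$. By Markov's inequality, $\|X^*\|_F^2\le100pkn$ with probability at least $0.99$. In that case
\[
\|A\|_*\le\alpha\sqrt{kn}+10\alpha k\sqrt{pn}\le\theta\sqrt{mn},
\]
so the instance is admissible.

Under the second prior, the $X_t^*$ are i.i.d.\ Bernoulli$(1/(3-2p))$ and $P_t=p(3/2-p)\in[p,1/2]$. This instance is always admissible, since $\|A\|_{\max}\le\alpha$ and $\|A\|_*\le\alpha\sqrt{kn}$.

Under both priors, the entries of $X$ in these rows are i.i.d., equal to 1 with probability $p/2$ and to 0 with probability $p(1-p)$. So $\widehat L(0)$ has the same law under both. On the other hand, $L_{\text{full MSE}}(0)$ is $k/m$ times the average of $X^*$ over these rows. Since $p\le\sigma(-1)<0.27$, the two means of this average differ by $1/(3-2p)-p\ge1/8$. For $n\ge C$, Chebyshev's inequality puts the average within $1/32$ of its mean with probability at least $0.99$.

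The quantity $(m/k)\widehat L(0)$ lies on one of the two closed sides of the midpoint of the means with probability at least $1/2$. Take the prior whose mean is on the other side. With probability at least $0.48$, the instance is admissible and the error is at least
\[
\frac k{32m}\ge c\min\Big\{1,\frac{\theta/\alpha}{\sqrt{pm}}\Big\}.
\]

\textbf{Case 2 ($\rho\ge\theta/\alpha$, so $\rho\ge1$).}
Let $A_t=-\alpha$ for all $t$, which is admissible because $\theta\ge\alpha$. Then $P$ is fixed and may be given to the estimator. Let
\[
w=\min\{m,\lfloor1/(2p)\rfloor\}\ge1,\qquad r=\big\lfloor\min\{m/w,\ \rho\sqrt{m/w}\}\big\rfloor\ge1,
\]
and let $X^*$ be an $(r,w)$-sign matrix. Then $\|X^*\|_*\le r\sqrt{wn}\le\rho\sqrt{mn}$, so $X^*\in\mathcal F_{\rho,1}$.

Each cell is entirely missing with probability $(1-p)^w\ge1/2$, independently of the other cells. For $n\ge C$, at least a quarter of the cells are entirely missing with probability at least $0.9$. Let $X'$ be $X^*$ with the signs of the entirely missing cells reversed. The pairs $(X^*,M)$ and $(X',M)$ have the same law and produce the same observation $X$. On the event above, the predictor $\hS=X^*$ has full MSE 0 against $X^*$ and at least $rw/m$ against $X'$. So the supremum in the theorem is at least $rw/(2m)$ for one of the two pairs. Since they have the same law, this happens for $(X^*,M)$ with probability at least $0.45$. Finally,
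\[
\frac{rw}m\ge\frac12\min\Big\{1,\rho\sqrt{\frac wm}\Big\}\ge\frac14\min\Big\{1,\frac\rho{\sqrt{pm}}\Big\}.
\]

In each case the bound involves the larger of $\theta/\alpha$ and $\rho$, which is at least half of their sum. \qed

\subsection*{Proof of Theorem~\ref{thm:mask}}

Let $K_1=2(\sqrt K+\theta)/p_0$ and $c_0=\min\{1,\ 1/(2\theta),\ 10^{-4}K_1^{-2}\}$. Set
\[
w=\lceil c_0\sqrt m\rceil,\qquad r=\lfloor m/w\rfloor,\qquad\epsilon=\theta/(5\sqrt r).
\]
For large $m$ we have $w\le2c_0\sqrt m$ and $rw\ge m/2$. It follows that
\[
\tfrac15\theta\sqrt{c_0}\,m^{-1/4}\le\epsilon\le\tfrac25\theta\sqrt{c_0}\,m^{-1/4},\qquad4\epsilon^2w\le1 .
\]
We choose $d_0$ so that, in addition, $\epsilon\le\min\{1/4,\alpha/5\}$ and $N\epsilon^2\ge80$.

Let $B$ be an $(r,w)$-sign matrix, and let $P_t=\frac12+\epsilon B_t$. Then $A=aB$ with $a=\log\frac{1+2\epsilon}{1-2\epsilon}\le5\epsilon$. So A2 holds, and A1 holds because $\|A\|_*\le5\epsilon\sqrt{rN}=\theta\sqrt N$.

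Consider the two data matrices with entries $X^\pm_t=\sqrt{(1\pm B_t)/2}$, and let $\mathrm{Err}^\pm$ be the corresponding values of $L_{\text{IPS-MSE}}(0|\hP)-L_{\text{full MSE}}(0)$. The estimate $\hP$ is the same for both. With $D_t=M_t(1/\hP_t-2)$,
\begin{equation}
\label{eq:diff}
\mathrm{Err}^+-\mathrm{Err}^-=\frac1N\sum_t(2M_t-1)B_t+\frac1N\langle D,B\rangle .
\end{equation}
Given $B$, the first term has mean $2\epsilon rw/m\ge\epsilon$ and variance at most $1/N$. It is therefore at least $\epsilon/2$ with probability at least $0.95$.

For the second term, note that $|D_t|\le2|\hP_t-\frac12|/p_0$. By the accuracy hypothesis and the triangle inequality, the event
\[
\mathcal E=\{\|D\|_F^2\le K_1^2N/\sqrt m\}
\]
has probability at least $0.9$. Both $D$ and $\mathcal E$ are determined by $M$. Index the cells by $j$, and let $T_j$ and $\widetilde D_j$ be the sums of $2M_t-1$ and of $D_t$ over cell $j$. Given $M$, the signs of the cells are independent, and Bayes' rule shows that their means are $\bar\xi_j=\tanh(aT_j/2)$. We have
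\[
\E\,\bar\xi_j^{\,2}\le\frac{a^2}4\,\E T_j^2\le\frac{25\epsilon^2}4(w+4\epsilon^2w^2)\le13\epsilon^2w .
\]
By the Cauchy--Schwarz inequality,
\[
\E[\langle D,B\rangle^2\mid M]\le\Big(\sum_j\widetilde D_j\bar\xi_j\Big)^2+\sum_j\widetilde D_j^2\le w\|D\|_F^2\Big(1+\sum_j\bar\xi_j^{\,2}\Big).
\]
There are $rn\le N/w$ cells, so
\[
\frac1{N^2}\E\big[\langle D,B\rangle^2\ind_{\mathcal E}\big]\le2c_0K_1^2\Big(\frac1N+13\epsilon^2\Big)\le28c_0K_1^2\epsilon^2 .
\]
By Markov's inequality, the probability that $\mathcal E$ holds and $|\langle D,B\rangle|/N>\epsilon/4$ is at most $448c_0K_1^2\le0.05$.

Altogether, \eqref{eq:diff} is at least $\epsilon/4$ with probability at least $0.8$. Hence for one of the two choices of sign, $|\mathrm{Err}^\pm|\ge\epsilon/8$ with probability at least $0.4$. The theorem follows with $c_1=\theta\sqrt{c_0}/40$. \qed

\end{document}
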